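\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SO}{\mathsf{SO}}

\begin{document}

\title{Steering a free rigid body by pushing: two contact switches suffice for generic controllable designs, and twenty for all controllable designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how often an agent must change its contact in order to steer a rigid body that floats without friction or gravity. The agent pushes through one of finitely many body-fixed channels, its force is bounded, and the body drifts freely while the agent relocates. We first give a necessary and sufficient condition on the channel torques for controllability of position, attitude and both velocities. We then prove that, whenever the body is controllable, one agent can steer it exactly between any two states with at most twenty switches. This bound is independent of the body, the channels, the two states, the force bound and the relocation time. For generic controllable designs two switches suffice, and an open set of such designs requires two. A controllable planar body needs only one. If the channels positively span the wrench space, regulation to rest can also be made Lyapunov stable. The maneuvers are open loop, and no uniform bound is claimed on their duration or on the number of force pulses at one contact.
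\end{abstract}

\section{Introduction}

A robot that transports an object by pushing can apply force in only one direction at each contact. To push in another direction, it has to let go and move to a new contact. A free-floating object keeps translating and tumbling in the meantime, so every relocation creates an error that may call for further relocations. It is natural to expect that their number grows when the object is fast, the robot is weak, or relocation is slow. This paper shows that it need not grow at all.

Lee, Dimarogonas and Kim \cite{lee} modeled such tasks as multi-channel systems in which the assignment of agents to channels is a control variable. Their event-triggered controller is semiglobally exponentially stabilizing if the channels positively span the wrench space and the force bound is large enough for the initial error. They allow noninstantaneous switching only for quasi-static objects, which stand still during relocation. With one agent, their 10-second simulations of planar and spatial free-flyers have 40 and 74 switching events, and they name frequent switching outside the quasi-static regime as a limitation to be overcome. The subsequent work \cite{marchesini} includes relocation time for a free-flyer. It proves safety with positively spanning channels and at least four agents, but does not bound the number of relocations needed to reach a goal.

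Behind this question lies a more basic one: which sets of one-sided channels make the body controllable? Lynch \cite{lynch} proved that two suitable thrusters suffice for a planar body. In space, the criteria of Bonnard \cite{bonnard} and Crouch \cite{crouch} concern attitude control by reversible torques. Goodwine and Burdick \cite{goodwine} gave a sufficient condition for unilateral inputs, and the authors of \cite{matsuno} designed attitude maneuvers with three one-sided thrusters. The study \cite{yoshimura} points out the lack of a controllability theorem for the position and attitude of an underactuated satellite with such thrusters. Uniform bounds on the number of switches are classical for kinematic systems on compact groups \cite{lowenthal}. The present system has drift, a noncompact state space and irreversible inputs.

The contributions are as follows. They hold when no channel has a force that is a multiple of its torque, which is the case for all point contacts and thrusters.
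\begin{itemize}
\item We characterize the controllable designs by two conditions on the torques. For every controllable design, one agent joins any two states with at most $20$ switches, for any positive force bound and any finite relocation time (Theorem~\ref{thm:main}).
\item For generic controllable designs, two channels and \emph{two switches} suffice (Theorem~\ref{thm:two}). On an open set of designs, whose channels even positively span the wrench space, one switch cannot join any two distinct rest states (Theorem~\ref{thm:lower}).
\item A controllable planar body can be steered between any two states with one switch (Theorem~\ref{thm:planar}).
\item Under the positive span hypothesis of \cite{lee}, we obtain global, finite-time and Lyapunov stable open-loop regulation with at most $20$ noninstantaneous switches (Theorem~\ref{thm:stable}).
\end{itemize}
As in \cite{lee}, a switch is a change of channel. The force may be turned on and off many times at one contact, and the maneuvers may be long and involve fast rotation. Our results describe what switching control can achieve. They do not replace the real-time tracking controller of \cite{lee}.

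We use several classical tools: the maximal rank argument and normal reachability \cite{krener,sussmann}, reversal of a recurrent drift \cite{jurdjevic,lian}, and the symmetric product \cite{lewis}. The invariant axes and planes of Euler's equations, which give the necessity part of our criterion, are also classical \cite{bonnard,crouch,agrachev}. To bound the number of switches, we build one rest-to-rest motion whose endpoints can be perturbed freely. Scaling turns it into a motion between arbitrary velocities. The force bound, the relocation time and the position are then accommodated without further switches.

Section~\ref{sec:problem} states the problem. Section~\ref{sec:main} proves the criterion and the upper bounds. Section~\ref{sec:app} treats planar pushing and stable regulation, Section~\ref{sec:lower} gives examples and lower bounds, and Section~\ref{sec:conc} concludes.

\section{Problem Formulation}\label{sec:problem}

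\subsection{Notations and preliminaries}
We write $[m]=\{1,\dots,m\}$, and $e_1,e_2,e_3$ for the standard basis of $\R^3$. The matrix $\omega^\wedge$ is defined by $\omega^\wedge c=\omega\times c$. The time-one flow of a vector field $W$ is $\exp(W)$. Vectors \emph{positively span} $\R^n$ if their nonnegative combinations fill $\R^n$. A \emph{word} is a finite sequence $w=(i_1,\dots,i_N)$ in $[m]$. Its reverse is $\bar w$, and concatenation is written $ww'$.

\subsection{System model}
We normalize the mass to one and use principal body axes. The inertia $J$ then satisfies $A:=J^{-1}=\operatorname{diag}(a_1,a_2,a_3)$ with $0<a_1\le a_2\le a_3$. The state $x=(p,v,R,M)$ consists of the position, the velocity, the attitude $R\in\SO(3)$ and the angular momentum in the body frame. Channel $i$ has the wrench $b_i=(f_i,\tau_i)\in\R^6$, and
\begin{equation}\label{eq:sys}
\dot p=v,\qquad \dot v=\sum_{i\in[m]}\delta_iu_iRf_i,\qquad \dot R=R(AM)^\wedge,\qquad \dot M=M\times AM+\sum_{i\in[m]}\delta_iu_i\tau_i .
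\end{equation}
Here $\delta_i\in\{0,1\}$ indicates whether channel $i$ is occupied, and $u_i\ge0$. A \emph{design} is a pair $(J,B)$ with $B=[b_1\cdots b_m]$. It is \emph{controllable} if any state can be steered to any other with all $\delta_i=1$ and some bounded measurable $u\ge 0$. A \emph{rest state} has $v=M=0$.

\begin{definition}
Fix a force bound $u_u>0$ and a relocation time $\Delta\ge0$. A \emph{maneuver} is a finite sequence of visits. During a visit one channel is occupied, and its input is piecewise constant with values in $[0,u_u]$. Before each visit all inputs vanish for a time at least $\Delta$. A \emph{switch} is a pair of consecutive visits to different channels.
\end{definition}

\begin{problem}
Determine the controllable designs, and the number of switches that a maneuver needs in order to join two arbitrary states.
\end{problem}

\begin{assumption}\label{as}
$f_i\notin\R\tau_i$ for every $i\in[m]$.
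\end{assumption}
\noindent A force $f_i\neq0$ applied at a body point $r_i$ has $\tau_i=r_i\times f_i\perp f_i$, so it satisfies Assumption~\ref{as}.

\subsection{Free rotation}\label{sec:free}
The body is \emph{spherical} if $a_1=a_3$, and \emph{triaxial} if $a_1<a_2<a_3$. A \emph{principal axis} is a line spanned by an eigenvector of $A$. A \emph{circular plane} is a two-dimensional subspace on which $M^\top AM=a_2\|M\|^2$. For a spherical body, every plane through the origin is circular. Otherwise, put
\[
\alpha=\sqrt{a_2-a_1},\qquad \beta=\sqrt{a_3-a_2},\qquad \xi_\pm(M)=\beta M_3\pm\alpha M_1 .
\]
Then $M^\top AM-a_2\|M\|^2=\xi_+\xi_-$. The circular planes are $\ker\xi_+$ and $\ker\xi_-$, which are distinct exactly for triaxial bodies. From \eqref{eq:sys},
\begin{equation}\label{eq:xi}
\dot\xi_\pm=\pm\alpha\beta M_2\,\xi_\pm+\sum_{i}\delta_iu_i\,\xi_\pm(\tau_i).
\end{equation}

A \emph{chamber} is a component of $\{\xi_+\xi_-\ne0\}$. Each chamber $Q$ is an open convex cone. It contains exactly one of $\pm e_1,\pm e_3$, denoted $e_Q$, and $M\cdot e_Q>0$ on $Q$. The function
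\[
\rho(M)=|\xi_+(M)\xi_-(M)|/\|M\|^2
\]
is conserved by free motion. On $Q$ it is maximal exactly on the ray of $e_Q$. Each other level set in $Q$ is an elliptic cone around that ray, and meets each sphere $\|M\|=\text{const}$ in a single periodic orbit of $\dot M=M\times AM$.

A torque is \emph{generic} if it lies on no circular plane and on no principal axis. A design is generic if all its torques are. Generic designs form an open dense set of full measure. Our criterion consists of the following conditions:
\begin{itemize}
\item[(C1)] Every circular plane has torques $\tau_i$ strictly on both of its sides.
\item[(C2)] No principal axis contains all the torques $\tau_i$.
\end{itemize}

\section{Steering with a Bounded Number of Switches}\label{sec:main}

We first study a simplified system that ignores the position, the force bound and the relocation time. We construct rest-to-rest motions for it, and then transfer its motions to the actual system.

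\subsection{Plans for a simplified system}
Let $y=(v,R,M)$ be the nine-dimensional \emph{reduced state}, and put $o_R=(0,R,0)$. Let $X$ be the drift of \eqref{eq:sys} on reduced states, and let $Y_i$ be the field $\dot v=Rf_i$, $\dot R=0$, $\dot M=\tau_i$. Every field $tX+sY_i$ is analytic, and it is complete because $\|M\|$ and $\|v\|$ grow at most linearly along it. Let $\mathcal L_i$ be the Lie algebra generated by $X$ and $Y_i$.

\begin{lemma}\label{lem:lie}
Let Assumption~\ref{as} hold. If $\tau_i$ is generic, then $\dim\mathcal L_i(y)=9$ for every $y$. If $\tau_i\ne0$, then $\mathcal L_i(y)$ contains all tangent vectors with $\dot M=0$ whenever $M$ lies in a certain open dense subset of $\R^3$.
\end{lemma}
\begin{proof} See the Appendix. \end{proof}

An \emph{arc} of channel $i$ is a map $\exp(tX+sY_i)$ with parameters $t,s\ge0$. It is a \emph{coast} if $s=0$, an \emph{impulse} if $t=0$, and \emph{null} if both vanish. A \emph{plan} for $w=(i_1,\dots,i_N)$ consists of $N$ consecutive finite blocks of arcs, the $r$th of which uses channel $i_r$. We write $y\to_wy'$ if some plan for $w$ takes $y$ to $y'$. A plan from $y$ is \emph{regular} if its endpoint has rank $9$ as a function of its nonzero parameters. In that case we write $y\Rightarrow_wy'$. Repeated adjacent letters can be merged in both relations. Three properties will be used repeatedly.

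\textbf{(P1) Openness.} The set of pairs with $y\Rightarrow_wy'$ is open, by the implicit function theorem. Since arcs are diffeomorphisms, a regular plan stays regular when any plan is attached before or after it.

\textbf{(P2) Symmetries.} Both relations are invariant under the rotations $(v,R,M)\mapsto(Uv,UR,M)$ with $U\in\SO(3)$. They are invariant under the scalings $D_\lambda(v,R,M)=(\lambda v,R,\lambda M)$ with $\lambda>0$, which replace $(t,s)$ by $(t/\lambda,\lambda s)$. The map $\Theta(v,R,M)=(-v,R,-M)$ reverses $X$ and every $Y_i$. Hence $y\to_wy'$ is equivalent to $\Theta y'\to_{\bar w}\Theta y$, and likewise for $\Rightarrow$. We call this \emph{reversal}.

\textbf{(P3) Maximal rank.} Fix $y$ and $w$. For given block lengths, the endpoint is an analytic function of the parameters, defined for all their real values. Let $r$ be the largest rank of these functions over all block lengths. Blocks can be lengthened by null arcs, and an analytic map has its maximal rank on an open dense set. So every plan for $w$ is, after insertion of null arcs, a limit of plans with positive parameters and rank $r$.

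Near a plan of rank $r$, the endpoints form an $r$-dimensional manifold. If $i$ is the last letter of $w$, then $X$ and $Y_i$ are tangent to this manifold, since otherwise one more arc would raise the rank. Hence all of $\mathcal L_i$ is tangent to it. By Lemma~\ref{lem:lie}, a channel $k$ with generic torque therefore has regular plans with arbitrarily small positive parameters from every state. Together with (P1) and reversal, this gives:
\begin{equation}\label{eq:split}
\parbox{0.85\linewidth}{If $y\Rightarrow_w y'$ and $w$ begins or ends with such a $k$, then $y$ is joined to $y'$ by two consecutive regular plans whose combined word merges to $w$.}
\end{equation}

Call a reduced state \emph{good} unless the body is triaxial and $M$ lies on a circular plane. Good states form an open dense set that is invariant under coasts and under the symmetries above. The free motion from a good state $y$ has periodic or constant $M$. If $T$ is a period, then $R(nT)=R(0)S^n$ for some $S\in\SO(3)$. By compactness of $\SO(3)$,
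\begin{equation}\label{eq:rec}
\exp(T_nX)\,y\to y\quad\text{for some sequence }T_n\to\infty .
\end{equation}

The next lemma shows that the attitude can be reset between two regular plans without using another channel.

\begin{lemma}\label{lem:glue}
If $y\Rightarrow_w(v,R,0)$ and $(v,R',0)\Rightarrow_{w'}y'$, then there is a good state $z$ with velocity $v$ such that $y\Rightarrow_wz\Rightarrow_{w'}y'$.
\end{lemma}
\begin{proof}
Free attitude motions are the geodesics of a Riemannian metric on the compact connected manifold $\SO(3)$. Thus a coast of duration one takes some $(v,R,M)$ to some $(v,R',M')$. A coast of duration $1/\varepsilon$ then takes $z=(v,R,\varepsilon M)$ to $(v,R',\varepsilon M')$. For small $\varepsilon$, both relations follow from (P1). A small change of its momentum makes $z$ good.
\end{proof}

\subsection{Regular loops}
We call $w$ a \emph{loop word} if $o_I\Rightarrow_w(v_*,S,0)$ for some $v_*$ and $S$. By (P1) we may always take $v_*\neq0$. The reverse of a loop word is a loop word, by (P2) and because adding a constant to $v$ commutes with all arcs.

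We need one elementary operation, which we call \emph{alignment}. Let $M$ and a generic torque $\tau_k$ lie in the same chamber $Q$. Coast until the component of $M$ orthogonal to $e_Q$ is a nonpositive multiple of that of $\tau_k$. This occurs because the orbit of $M$ either lies on the axis or winds around it. An impulse of channel $k$ then cancels this component and leaves $M\in\R_{>0}e_Q$.

\begin{lemma}\label{lem:loop}
Let Assumption~\ref{as} hold. If $\tau_k$ is generic and $-\tau_l$ lies in the chamber of $\tau_k$, then $(k,l)$ is a loop word. If (C1) and (C2) hold, there is a loop word of length at most $4$ for a nonspherical body, and at most $6$ for a spherical body.
\end{lemma}
\begin{proof}
Let $\mathcal M(w)$ be the set of momenta reached from $M=0$ by plans for $w$. It is a cone that is invariant under coasts. So if it contains a point of a chamber, it contains all points of that chamber with the same value of $\rho$.

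\begin{claim}\label{cl:loop}
Suppose that the last letter of $w_1$ has nonzero torque, that $\mathcal M(w_1)$ has interior, and that $\mathcal M(w_1)$ meets the interior of $-\mathcal M(w_2)$. Then $w_1\bar w_2$ is a loop word.
\end{claim}
\begin{proof}
By Sard's theorem, the final momentum has rank $3$ at some plan for $w_1$ from $o_I$. By (P3), we may take this plan to have maximal rank and to end with $M$ in the dense set of Lemma~\ref{lem:lie}. The image of its differential projects onto the momentum directions and contains all vectors with $\dot M=0$. So the maximal rank is $9$. By (P3) again, some regular plan for $w_1$ ends with $-M\in\mathcal M(w_2)$. The equation for $M$ does not involve $(v,R)$, so by reversal a plan for $\bar w_2$ takes this $M$ to zero.
\end{proof}

\textbf{Case 1:} $\tau_k$ is generic and $\tau_k,-\tau_l\in Q$. Alignment gives $e_Q\in\mathcal M(k)$. Also $-e_Q\in\mathcal M(l)$, by alignment if $\tau_l$ is generic and by a single impulse otherwise. The momenta $e_Q+s\tau_k$, $s\ge0$, realize all values of $\rho$ near its maximum on $Q$. Thus $e_Q$ is interior to $\mathcal M(k)$. Claim~\ref{cl:loop} with $w_1=(l,k)$ and $w_2=(k)$ shows that $(l,k)$ is a loop word, and hence so is $(k,l)$.

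In the remaining cases we assume (C1) and (C2).

\textbf{Case 2:} $\tau_k,-\tau_l\in Q$ and neither torque is generic. Then $\tau_k$ and $-\tau_l$ are positive multiples of $e_Q$. By (C2), some $\tau_j$ is off this axis. Letting $s\to\infty$ in $\tau_j+s\tau_k$ and $\tau_j+s\tau_l$ shows that both $\mathcal M(j,k)$ and $-\mathcal M(j,l)$ contain
\[
\{M\in Q:\rho(e_Q)-\varepsilon<\rho(M)<\rho(e_Q)\}
\]
for some $\varepsilon>0$. So $(j,k,l,j)$ is a loop word.

\textbf{Case 3:} The body is nonspherical, and no two torques lie in opposite chambers. By (C1) the body is triaxial. We claim that the vectors $(\xi_+(\tau_i),\xi_-(\tau_i))$ positively span $\R^2$. Otherwise, some nonzero form $c_+\xi_++c_-\xi_-$ is nonnegative on all torques. By (C1), both coefficients are nonzero, one torque has $c_+\xi_+<0<c_-\xi_-$, and another has $c_-\xi_-<0<c_+\xi_+$. These two lie in opposite chambers, a contradiction.

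Hence there are torques $\tau_i,\tau_j$ with linearly independent images whose positive span contains $(1,\eta)$ for all small $\eta\ge0$. The corresponding combination $M(\eta)\in\mathcal M(i,j)$ is continuous in $\eta$, and $M(0)\ne0$. So $\rho(M(\eta))$ takes all small positive values, and $\mathcal M(i,j)$ contains $\{\xi_+>0,\ \xi_->0,\ \rho<\varepsilon\}$ for some $\varepsilon>0$. The same argument for $(-1,-\eta)$ gives a two-letter word that reaches the negative of such a set. Claim~\ref{cl:loop} yields a loop word of length $4$.

\textbf{Case 4:} The body is spherical. By (C1) the torques positively span $\R^3$. Let $w_1$ consist of three channels with independent torques. Choose $M$ in the interior of their cone and outside every subspace spanned by two torques. By Carath\'eodory's theorem, $-M$ is interior to the cone of three independent torques, whose channels form $w_2$. Claim~\ref{cl:loop} applies.
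\end{proof}

For a loop word $w$, reversal gives $(-v_*,S,0)\Rightarrow_{\bar w}o_I$. Rotating this by some $U$ with $Uv_*=-v_*$ and applying Lemma~\ref{lem:glue}, we obtain
\begin{equation}\label{eq:double}
o_I\Rightarrow_w z'\Rightarrow_{\bar w}o_U,\qquad\text{where $z'$ is good and has velocity }v_*\ne0 .
\end{equation}

\subsection{Force bound, relocation time and position}
An \emph{admissible plan} is a plan with $s\le u_ut$ in every arc, in which the fixed coast $\exp(\Delta X)$ is added before and after every block. Its nonnull arcs apply the input $s/t$ for the time $t$, so it is a maneuver. Reversal preserves admissibility. We write $y\Rrightarrow_wy'$ if an admissible plan takes $y$ to $y'$, satisfies $0<s<u_ut$ in all arcs other than the fixed coasts, and has rank $9$ in the parameters of those arcs. This relation is open as well.

\begin{lemma}\label{lem:transfer}
If $y$ and $y''$ are good and $y\Rightarrow_wy'\Rightarrow_{w'}y''$, then $y\Rrightarrow_{ww'}y''$.
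\end{lemma}
\begin{proof}
\textbf{Step 1:} Let $w=(i_1,\dots,i_N)$. Let $\mathcal C_r$ be the closure of the set of endpoints of admissible plans for $(i_1,\dots,i_r)$ from $y$, and put $\mathcal C_0=\{y\}$. Fix $r\ge1$. Good states are dense in $\mathcal C_r$. Indeed, for a triaxial body the final value of $\xi_+\xi_-$ is analytic in the parameters, and is nonzero when all $s$ vanish.

The set $\mathcal C_r$ is invariant under coasts. For a good $g\in\mathcal C_r$ and $t>0$, \eqref{eq:rec} gives
\[
\exp(-tX)g=\lim_{n}\exp((T_n-t)X)g\in\mathcal C_r .
\]
By density, $\mathcal C_r$ is invariant under $\exp(tX)$ for all real $t$. The fixed coasts can therefore be undone. It follows that $\mathcal C_{r-1}\subset\mathcal C_r$, and that $\mathcal C_r$ is forward invariant under $X+u_uY_{i_r}$. Since
\[
tX+sY_{i_r}=(t-s/u_u)X+(s/u_u)(X+u_uY_{i_r}),
\]
the Lie--Trotter product formula shows that $\mathcal C_r$ is invariant under every arc of channel $i_r$. By induction, $\mathcal C_N$ contains every $z$ with $y\to_wz$.

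\textbf{Step 2:} For long enough blocks, the endpoint map of admissible plans for $w$ has rank $9$ at some real parameter value. To see this, cancel each fixed coast by an arc with $(t,s)=(-\Delta,0)$, and use the given regular plan. By analyticity, the rank is $9$ on an open dense set of parameters. Hence the open set $\{z:y\Rrightarrow_wz\}$ is dense in $\mathcal C_N$. By Step 1 and (P1), it is dense in a neighborhood of $y'$. By reversal, so is the open set $\{z:z\Rrightarrow_{w'}y''\}$. These two sets intersect, and we concatenate the corresponding plans.
\end{proof}

Long coasts now provide control of the position.

\begin{lemma}\label{lem:position}
Let $z\Rrightarrow_{w_1}z'\Rrightarrow_{w_2}y_1$, where $z'$ is good and has velocity $v'$. Assume one of the following:
\begin{itemize}
\item[(a)] $v'=0$, $y_0=z$, and $w_0$ is the empty word;
\item[(b)] $y_0\Rrightarrow_{w_0}z$, the orbit of $z$ under $X$ is periodic, and $z$ has velocity $-cv'$ with $c>0$.
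\end{itemize}
Then for all $p_0,p_1\in\R^3$, a maneuver with word $w_0w_1w_2$ joins $(p_0,y_0)$ to $(p_1,y_1)$.
\end{lemma}
\begin{proof}
By the implicit function theorem, $z'$ has a compact neighborhood $\mathcal N$ with admissible plans from $z$ to $\tilde z$ and from $\tilde z$ to $y_1$ that depend continuously on $\tilde z\in\mathcal N$. The displacements they produce are continuous and bounded. Let $z'_\eta$ be $z'$ with its velocity replaced by $v'+\eta$. Free rotation does not depend on the velocity. So by \eqref{eq:rec} there are $\varepsilon>0$ and $T_n\to\infty$ such that $z'_\eta$ and $\exp(T_nX)z'_\eta$ lie in $\mathcal N$ for all $n$ and all $\|\eta\|\le\varepsilon$.

Go from $z$ to $z'_\eta$, coast for the time $T_n$, and go on to $y_1$. In case (b), first go from $y_0$ to $z$ and coast there for a whole number of periods, with total time within one period of $T_n/c$. This cancels the displacement $T_nv'$ up to a bounded error. In both cases the total displacement is $T_n\eta+g_n(\eta)$, where $g_n$ is continuous and bounded uniformly in $n$. For large $n$, the map $\eta\mapsto(p_1-p_0-g_n(\eta))/T_n$ sends the ball $\|\eta\|\le\varepsilon$ into itself. Brouwer's theorem gives a fixed point, and for it the displacement is $p_1-p_0$.
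\end{proof}

\subsection{Controllability and switching analysis}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as} hold, and let $u_u>0$ and $\Delta\ge0$ be arbitrary. The following statements are equivalent:
\begin{itemize}
\item[S1)] The design is controllable.
\item[S2)] Conditions (C1) and (C2) hold.
\item[S3)] Any state can be joined to any other by a maneuver with at most $20$ switches.
\end{itemize}
For a nonspherical body, $20$ can be replaced by $16$.
\end{theorem}
\begin{proof}
Clearly S3) implies S1). If (C1) fails, all torques lie in a closed half-space bounded by a circular plane. The momentum cannot leave this half-space, by \eqref{eq:xi} or, for a spherical body, because $M\times AM=0$. If (C2) fails, the momentum cannot leave a principal axis. So S1) implies S2).

Assume S2), and let $w$ be a loop word of length $\ell$ from Lemma~\ref{lem:loop}. Let the two states be $(p_0,y_0)$ and $(p_1,y_1)$, with attitudes $R_0$ and $R_1$.

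\textbf{Step 1:} Rotate \eqref{eq:double} once by $R_0$ and once by $R_1U^{-1}$. Joining the two chains by Lemma~\ref{lem:glue} gives
\begin{equation}\label{eq:chain}
o_{R_0}\Rightarrow_wz_1\Rightarrow_{\bar w}z_2\Rightarrow_wz_3\Rightarrow_{\bar w}o_{R_1},
\end{equation}
where $z_2$ is good and has zero velocity.

\textbf{Step 2:} We have $D_\lambda y_j\to o_{R_j}$ as $\lambda\to0$. By (P1), for small $\lambda$ the ends of \eqref{eq:chain} can be replaced by $D_\lambda y_0$ and $D_\lambda y_1$. Applying $D_{1/\lambda}$ gives a chain of the same form from $y_0$ to $y_1$. Its middle state $z'=D_{1/\lambda}z_2$ is still good and has zero velocity.

\textbf{Step 3:} If $y_0$ and $y_1$ are good, Lemma~\ref{lem:transfer} gives $y_0\Rrightarrow_{w\bar w}z'\Rrightarrow_{w\bar w}y_1$. Lemma~\ref{lem:position}(a) yields the required maneuver, with word $w\bar ww\bar w$. Consecutive factors meet in equal letters, so there are at most $4(\ell-1)$ switches. This is at most $20$, and at most $12$ for a nonspherical body.

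\textbf{Step 4:} States that are not good occur only for triaxial bodies. By (C1), choose $i,j$ with $\xi_+(\tau_i)\neq0$ and $\xi_-(\tau_j)\ne0$. By \eqref{eq:xi}, visits to $i$ and $j$ with suitably short pushes take any state to a good one. By reversal, any state is reached from a good one in two visits. Step 3 joins these two good states, and the total is at most $12+4=16$ switches.
\end{proof}

For generic designs, two of the four loops in \eqref{eq:chain} can be removed.

\begin{theorem}\label{thm:two}
Let Assumption~\ref{as} hold. Suppose that $\tau_k$ is generic and that $-\tau_l$ lies in the chamber of $\tau_k$. Then, for all $u_u>0$ and $\Delta\ge0$, any state can be joined to any other by a maneuver with the three visits $k,l,k$. Every generic controllable design has such a pair of channels, and hence needs at most two switches.
\end{theorem}
\begin{proof}
Let $Q$ be the chamber of $\tau_k$. By \eqref{eq:xi} and reversal, short pushes of channel $k$ at both ends reduce the problem to good states $y_0,y_1$. Let $R_0,R_1$ be their attitudes.

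\textbf{Step 1:} We show that channel $k$ alone reorients the body near rest. Let $\Gamma$ be the set of $R$ for which $o_R$ lies in the closure of $\{y:o_I\to_ky\}$. It is closed. It is a semigroup, by rotation invariance and continuity of arcs. A closed subsemigroup of a compact group is a subgroup. If $o_I\to_ky$, then $o_I\to_kD_\lambda y$ for all $\lambda>0$, so the attitude of $y$ belongs to $\Gamma$. Since $k$ has regular plans, $\Gamma$ has interior, and thus $\Gamma=\SO(3)$.

By (P1), in a relation $o_R\Rightarrow_wy$ with $w$ beginning in $k$, we may therefore change $R$ arbitrarily. By reversal, the same holds for $y\Rightarrow_wo_R$ with $w$ ending in $k$. Lemma~\ref{lem:loop} and \eqref{eq:double} now give a good state $z'$ with velocity $v_*\ne0$ such that
\begin{equation}\label{eq:all}
o_R\Rightarrow_{(k,l)}z'\Rightarrow_{(l,k)}o_{R_1}\qquad\text{for all }R\in\SO(3).
\end{equation}

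\textbf{Step 2:} Take a regular plan for $k$ from $o_I$ with positive parameters. By \eqref{eq:xi}, it ends with $M\in Q$. After alignment we have $o_I\Rightarrow_kz$, where the momentum of $z$ lies in $\R_{>0}e_Q$. Such a state is good and periodic. By (P1), we may assume that its velocity is nonzero. Rotate the plan so that this velocity becomes a negative multiple of $v_*$. By Step 1, $o_{R_0}\Rightarrow_kz$. Now replace $z$ by $D_\lambda z$ with $\lambda$ small. By \eqref{eq:all} and (P1),
\[
o_{R_0}\Rightarrow_kz\Rightarrow_{(k,l)}z'\Rightarrow_{(l,k)}o_{R_1}.
\]

\textbf{Step 3:} Replace the ends of this chain by $y_0$ and $y_1$, as in Step 2 of Theorem~\ref{thm:main}. After this scaling, $z$ is still periodic, both $z$ and $z'$ are good, and their velocities point in opposite directions. Each of the three links begins or ends with $k$. So \eqref{eq:split} and Lemma~\ref{lem:transfer} turn each $\Rightarrow$ into $\Rrightarrow$ without adding a switch. Lemma~\ref{lem:position}(b) gives the maneuver.

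Finally, a generic controllable design has all its torques in chambers and satisfies (C1). If no two occupied chambers were opposite, they would all lie on one side of a circular plane, contrary to (C1).
\end{proof}

\begin{remark}
Positively spanning $\R^6$ takes at least seven channels. By Theorem~\ref{thm:two}, two suitably placed contacts make any nonspherical body controllable, and by (C1) one contact never does. A spherical body is controllable exactly when its torques positively span $\R^3$, which takes four. This gives the spatial counterpart of the count for global controllability in \cite{lynch}.
\end{remark}

\section{Application to Nonprehensile Manipulation}\label{sec:app}

\subsection{Planar objects}
For a planar body, $p,v,f_i\in\R^2$, the matrix $R$ is the rotation by an angle $\theta$, and $J,M,\tau_i$ are scalars. The last two equations of \eqref{eq:sys} become $\dot\theta=M/J$ and $\dot M=\sum_i\delta_iu_i\tau_i$. Controllability requires torques of both signs. Their sufficiency is due to \cite{lynch}, and we add the exact number of switches.

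\begin{theorem}\label{thm:planar}
For a planar body, let $f_k,f_l\neq0$ and $\tau_k>0>\tau_l$. Then, for all $u_u>0$ and $\Delta\ge0$, any state can be joined to any other by a maneuver with the two visits $k,l$. No maneuver without a switch joins two distinct rest states.
\end{theorem}
\begin{proof}
The reduced state has dimension $4$, and every free reduced motion is periodic or constant. Call all states good and replace rank $9$ by rank $4$. Then (P1)--(P3) and Lemmas~\ref{lem:transfer} and~\ref{lem:position} hold with the same proofs, once we check that $\mathcal L_k$ and $\mathcal L_l$ have full rank.

Let $F_g$ be the field $\dot v=Rg$, and let $f^\perp$ be $f$ rotated by $\pi/2$. For $Y=F_f+\tau\partial_M$ and $Z=[Y,X]$,
\[
Z=\tfrac{\tau}{J}\partial_\theta-\tfrac MJF_{f^\perp},\qquad [Y,Z]=-\tfrac{2\tau}JF_{f^\perp},\qquad [Z,F_{f^\perp}]=-\tfrac\tau JF_f .
\]
So the rank is full everywhere, and \eqref{eq:split} holds for both channels.

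A regular plan for $k$ takes $o_{R_0}$ to a state with $M>0$. Coast until $v$ is a nonpositive multiple of $Rf_k$, and cancel $v$ by an impulse. After scaling and another coast, $o_{R_0}\Rightarrow_k(0,I,1)$. In the same way $o_{R_1}\Rightarrow_l(0,I,-1)$, so reversal gives $(0,I,1)\Rightarrow_lo_{R_1}$. Replace the ends by $y_0,y_1$ through scaling, and apply \eqref{eq:split}, Lemma~\ref{lem:transfer} and Lemma~\ref{lem:position}(a).

Starting from rest, a single channel with total impulse $s$ gives $M=s\tau$, and also $v=sRf$ if $\tau=0$. So a body that has moved is not at rest.
\end{proof}

\subsection{Stable regulation with noninstantaneous switching}
The maneuvers above may travel far even when the initial error is small. The positive span hypothesis of \cite{lee} removes this defect.

\begin{theorem}\label{thm:stable}
Let Assumption~\ref{as} hold, let $b_1,\dots,b_m$ positively span $\R^6$, and fix $u_u>0$, $\Delta\ge0$ and a rest state $x_d$. To every state $x_0$ one can assign a maneuver that ends at $x_d$ and has at most $20$ switches, so that the following holds for some $r,C,T>0$. If $\operatorname{dist}(x_0,x_d)\le r$, the maneuver has duration $T$, has at most $11$ switches, and satisfies
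\[
\operatorname{dist}(x(t),x_d)+\|u(t)\|\le C\operatorname{dist}(x_0,x_d)\qquad\text{for all }t\in[0,T].
\]
\end{theorem}
\begin{proof}
The torques positively span $\R^3$, so (C1) and (C2) hold. By Theorem~\ref{thm:main}, only the local statement needs proof. In pose coordinates $q$ centered at the goal, the system reads $\ddot q=h(q,\dot q)+G(q)\sum_i\delta_iu_ib_i$. Here $h$ is quadratic in $\dot q$ and $G(0)$ is invertible. Write $x=(q,\dot q)$ and $g_i=G(0)b_i$.

The origin is interior to the convex hull of the $g_i$. Triangulate the boundary of this hull using its vertices, and take the cones over the simplices. The coordinates in these cones define a continuous, positively homogeneous map $\sigma:\R^6\to\R^m_{\ge0}$. It satisfies $\sum_i\sigma_i(\zeta)g_i=\zeta$ and has at most six nonzero entries at each point.

Let $t_i=i(1+2\Delta)$, $L\ge t_m$ and $T=L+t_{m+1}$. For $\zeta=(\zeta_1,\zeta_2)\in\R^6\times\R^6$, put $\|\zeta\|=\|\zeta_1\|+\|\zeta_2\|$. Apply $u_i=\sigma_i(\zeta_1)$ on the unit interval centered at $t_i$, and $u_i=\sigma_i(\zeta_2)$ on the unit interval centered at $L+t_i$. Intervals with zero input need no visit, so for small $\zeta$ this is a maneuver with at most $12$ visits. With $\varrho=\|x_0\|+\|\zeta\|$, Gr\"onwall's inequality gives $x(t)=O(\varrho)$ on $[0,T]$. Integrating $\ddot q$ and $t\ddot q$, we obtain
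\begin{align*}
\dot q(T)&=\dot q_0+\zeta_1+\zeta_2+O(\varrho^2),\\
T\dot q(T)-q(T)&=-q_0+L\zeta_2+\sum_it_i\big(\sigma_i(\zeta_1)+\sigma_i(\zeta_2)\big)g_i+O(\varrho^2).
\end{align*}
The remainders are continuous in $\zeta$. The sum has norm at most $C_0\|\zeta\|$, with $C_0$ independent of $L$. Fix $L\ge\max\{t_m,4C_0\}$.

Set both left sides to zero, isolate $\zeta_2$ in the second equation, and substitute it in the first. The condition $x(T)=0$ becomes $\zeta=\Psi(\zeta)$, where $\Psi$ is continuous and
\[
\|\Psi(\zeta)\|\le C_1\|x_0\|+\tfrac12\|\zeta\|+O(\varrho^2).
\]
For small $x_0$, $\Psi$ maps the ball of radius $4C_1\|x_0\|$ into itself. Brouwer's theorem gives a fixed point in this ball, and the stated bounds follow.
\end{proof}

\section{Examples and Lower Bounds}\label{sec:lower}

\subsection{Square object}
The planar free-flyer of \cite{lee} has the channels $(0,1,-l)$ and $(0,1,l)$ on one edge, with $l>0$. By Theorem~\ref{thm:planar}, these two of its eight channels and a single switch join any two states.

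\subsection{Cubic object}
A homogeneous cube is spherical in our sense. For a controllable spherical design, choose the change of $M$ outside every subspace spanned by two torques. A maneuver with at most three visits must then use three independent torques. Since $M\times AM=0$, its word determines the total impulse of each visit, and so the change of $v$ is bounded. Hence some pairs of states need at least three switches. In particular, Theorem~\ref{thm:two} does not extend to all controllable designs.

\subsection{An open set of designs that need two switches}
Let $J^\circ=\operatorname{diag}(2,2,1)$, and let $B^\circ$ have the nine columns
\begin{equation}\label{eq:design}
(f,\tau)=\big(\pm(d-e_3),\ d+e_3\big)\ \text{ for } d\in\{\pm e_1,\pm e_2\},\qquad\text{and}\qquad (f,\tau)=(0,-e_3).
\end{equation}
Adding the two columns with the same $d$ and using the last column produces all pure torques. The forces $\pm(d-e_3)$ positively span $\R^3$. Hence the columns positively span $\R^6$, and so do those of all nearby designs. Every column has $f\cdot\tau=0$. So every neighborhood of $(J^\circ,B^\circ)$ contains generic controllable designs made of point contacts with nonzero forces.

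\begin{theorem}\label{thm:lower}
There is a neighborhood of $(J^\circ,B^\circ)$ in which, for all $u_u$ and $\Delta$, no maneuver with at most one switch joins two distinct rest states. Thus the number of switches in Theorem~\ref{thm:two} is optimal.
\end{theorem}
\begin{proof}
Suppose that such maneuvers exist for a sequence of designs tending to $(J^\circ,B^\circ)$. We write each design in its own principal frame, with third axis tending to $e_3$. All limits refer to this sequence.

\textbf{Step 1:} The quadratic forms
\[
K_-=M_3^2-\tfrac{a_2-a_1}{a_3-a_2}M_1^2,\qquad K_+=M_3^2+\tfrac{a_2-a_1}{a_3-a_1}M_2^2,\qquad K_0=\|M\|^2-K_+
\]
are combinations of $\|M\|^2$ and $M^\top AM$, so free motion conserves them. Consider a motion from rest with one channel $(f,\tau)$, and let $s(t)=\int_0^tu$. By \eqref{eq:xi}, $M$ lies in the chamber of $\tau$ once $s>0$. Moreover,
\begin{equation}\label{eq:K}
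\|v\|\le s\|f\|,\qquad K_0(M)\le s^2K_0(\tau),\qquad s^2K_-(\tau)\le K_-(M)\le M_3^2\le K_+(M)\le s^2K_+(\tau).
\end{equation}
The upper bounds on $K_0$ and $K_+$ hold because their square roots are seminorms. For the lower bound, $K_-$ is a positive multiple of $\xi_+\xi_-$. So \eqref{eq:xi} and the arithmetic--geometric mean inequality give $\frac{d}{dt}K_-(M)\ge2u\sqrt{K_-(\tau)K_-(M)}$. Since $K_\pm(\tau)\to1$ for every channel, $|M_3|/s\to1$ uniformly where $s>0$.

\textbf{Step 2:} Cut each maneuver at its switch, adding an idle second visit if it has none. The reversed second part is also a one-channel motion from rest. The two end states differ, so at least one part has positive impulse. Then $M\ne0$ at the cut, both parts have positive impulse, and their torques lie in opposite chambers. So exactly one part uses the ninth channel, and by reversal we may assume it is the second.

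By scaling, let the first part have total impulse $1$; no force bound is used below. By \eqref{eq:K}, the impulse of the second part tends to $1$. Applying \eqref{eq:K} to that part shows that, at the cut,
\begin{equation}\label{eq:cut}
v\to0,\qquad M\to e_3 .
\end{equation}
Along a subsequence, the channel of the first part satisfies $\tau\to d+e_3$ and $f\to\kappa(d-e_3)$, where $\kappa\in\{1,-1\}$ and $d\perp e_3$ is a unit vector.

\textbf{Step 3:} On the first part, where $s>0$, define
\[
V=R^\top v,\qquad \phi=\tau-M/s,\qquad \psi=f-V/s,\qquad \langle g,g'\rangle=\int g\cdot g'\,u\,dt .
\]
The functions $\phi$ and $\psi$ are uniformly bounded. From $\dot V=V\times AM+uf$ and $\dot M=M\times AM+u\tau$, we get
\[
\frac{d}{dt}\frac{\|M\|^2}s=u(\|\tau\|^2-\|\phi\|^2),\qquad
\frac{d}{dt}\frac{\|V\|^2}s=u(\|f\|^2-\|\psi\|^2),\qquad
\frac{d}{dt}\frac{V\cdot M}s=u(f\cdot\tau-\phi\cdot\psi),
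\]
\[
\frac{d}{dt}\frac{\|M\|^2}2=us(\|\tau\|^2-\tau\cdot\phi),\qquad
\frac{d}{dt}\frac{\|V\|^2}2=us(\|f\|^2-f\cdot\psi).
\]
All five differentiated quantities tend to zero with $s$. Integrating up to the cut and using \eqref{eq:cut} gives
\[
\langle\phi,\phi\rangle\to1,\qquad\langle\psi,\psi\rangle\to2,\qquad\langle\phi,\psi\rangle\to0,\qquad\langle s\tau,\phi\rangle\to\tfrac12,\qquad\langle sf,\psi\rangle\to1 .
\]
By Step 1, $e_3\cdot\phi\to0$ uniformly. Since $f-\kappa(\tau-2e_3)\to0$, we also have $\langle sf,\phi\rangle\to\kappa/2$. Finally, $\langle sf,sf\rangle=\|f\|^2/3\to2/3$. The function $g=sf-\kappa\phi/2-\psi/2$ therefore satisfies
\[
0\le\langle g,g\rangle\to\tfrac23-\tfrac12-1+\tfrac14+\tfrac12=-\tfrac1{12},
\]
which is a contradiction.
\end{proof}

\section{Conclusion}\label{sec:conc}

For a free rigid body driven by one-sided contact forces, controllability is decided by the position of the torques relative to the circular planes and the principal axes. When it holds, one agent needs at most twenty switches, however weak or slow the agent is. The optimal uniform bound is two for generic spatial designs and one in the plane. Frequent switching is therefore not forced by inertia or by relocation time.

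The optimal bound over all controllable spatial designs lies between $3$ and $20$, and we have not determined it. It also remains to find how many switches are needed when duration and angular velocity are limited, and whether comparable bounds can be attained by robust feedback.

\section*{Appendix: Proof of Lemma~\ref{lem:lie}}

We drop the index $i$ and assume $\tau\neq0$. For a vector function $\phi(M)$, let $F_\phi$ be the field $\dot v=R\phi$, and let $T_\phi$ be the field $\dot R=R\phi^\wedge$. Then $X=T_{AM}+(M\times AM)\partial_M$, and a wrench $b=(f,\tau)$ has the field $Y_b=F_f+\tau\partial_M$. For constant vectors, $[T_c,T_d]=T_{c\times d}$ and $[T_c,F_g]=F_{c\times g}$. Define
\[
\tau*\tau'=\tau\times A\tau'+\tau'\times A\tau,\qquad b*b'=(f\times A\tau'+f'\times A\tau,\ \tau*\tau').
\]
Direct differentiation gives
\begin{equation}\label{eq:br}
Z_b:=[Y_b,X]=T_{A\tau}+(\tau*M)\partial_M+F_{f\times AM},\qquad [Y_{b'},Z_b]=Y_{b*b'} .
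\end{equation}
Let $\Sigma\subset\R^6$ be the smallest subspace that contains $b$ and is closed under $*$. Then $Y_{b'},Z_{b'}\in\mathcal L$ for all $b'\in\Sigma$. Let $P\subset\R^3$ be the space of torque components of $\Sigma$.

\textbf{Step 1: The space $P$.} We have $c\times Ac\in P$ for all $c\in P$. If $P$ is a line, this forces $c\times Ac=0$, so $P$ is a principal axis. If $P$ is a plane, it forces the orthogonal projection of $Ac$ onto $P$ to be parallel to $c$ for all $c\in P$. The compression of $A$ to $P$ is then scalar, and by eigenvalue interlacing the scalar is $a_2$. So $P$ is a circular plane. In this case $\tau$ is not an eigenvector, so the body is triaxial. In particular, a generic $\tau$ has $P=\R^3$.

\textbf{Step 2: $\Sigma$ contains some $(g,0)$ with $g\neq0$.} Otherwise $\Sigma=\{(Kc,c):c\in P\}$ for a linear map $K:P\to\R^3$ with
\begin{equation}\label{eq:graph}
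K(c*c')=Kc\times Ac'+Kc'\times Ac .
\end{equation}
For an eigenvector $e\in P$ of $A$, this gives $Ke\in\R e$. If $P$ is a line, this contradicts Assumption~\ref{as}. Otherwise $e_2\in P$ by Step 1. Subtracting a multiple of the identity from $K$ preserves \eqref{eq:graph}, so we may assume $Ke_2=0$. Then $K(e_2*c)=a_2\,Kc\times e_2$.

The map $c\mapsto e_2*c=(\beta^2c_3,0,\alpha^2c_1)$ has only real eigenvalues. Hence the skew-symmetric map $g\mapsto g\times e_2$ preserves the range of $K$ and has only real eigenvalues there. It therefore vanishes on that range, which means $KP\subset\R e_2$. In \eqref{eq:graph} with $c'=c$, the left side is now parallel to $e_2$ and the right side is orthogonal to $e_2$. Thus $Kc\times Ac=0$, and $Kc=0$ for $c\notin\R e_2$. So the original $K$ was scalar, again contradicting Assumption~\ref{as}.

\textbf{Step 3: The case $P=\R^3$.} The nonzero space $\{g:(g,0)\in\Sigma\}$ is invariant under $g\mapsto g\times Ac$ for every $c\in\R^3$, so it equals $\R^3$. Hence $\Sigma=\R^6$, and the fields $Y_{b'}$ and $Z_{b'}$ span the tangent space everywhere. This proves the first statement, and the second when $P=\R^3$.

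\textbf{Step 4: The remaining cases.} Over an open set of momenta, let $\mathcal D$ consist of the combinations of fields in $\mathcal L$ whose coefficients are smooth functions of $M$. It is closed under brackets, and $\mathcal D(y)=\mathcal L(y)$. It suffices to show that, modulo fields $F_\phi$, it contains $T_c$ for two independent constant vectors $c$. Their bracket then gives the third. Repeated brackets with the field $F_g$ from Step 2 give $F_{g'}$ for every constant $g'$, and so all vectors with $\dot M=0$ are obtained. The fields $F_\phi$ form an ideal among the fields considered here, and we now compute modulo this ideal.

Let $P$ be a circular plane, and choose $d\in P\setminus\{0\}$ with $d_2=0$. Polarizing the drift term of \eqref{eq:xi} shows that $d*M\in P$ for all $M$. Since $c\,\partial_M\in\mathcal D$ for all $c\in P$, \eqref{eq:br} gives $T_{Ad}\in\mathcal D$. Take $b'\in\Sigma$ with torque $e_2$. Then $[Z_{b'},T_{Ad}]=T_{a_2e_2\times Ad}$. These two constant vectors are independent, because $Ad\perp e_2$.

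Let $P$ be a line. Choose a right-handed principal frame, with the $a_j$ no longer ordered, and rescale $b$ so that $\tau=e_3$. Then $Y_b=\partial_{M_3}$ and
\[
Z_b=a_3T_{e_3}+(a_3-a_2)M_2\,\partial_{M_1}+(a_1-a_3)M_1\,\partial_{M_2}.
\]
Hence $\mathcal D$ contains
\begin{align*}
X-M_3Z_b-(a_2-a_1)M_1M_2Y_b&=T_\phi, &\phi&=(a_1M_1,\ a_2M_2,\ 0),\\
[Z_b,T_\phi]&=T_\psi, &\psi&=(-\gamma_2M_2,\ \gamma_1M_1,\ 0),
\end{align*}
where $\gamma_1=a_1a_2+a_1a_3-a_2a_3$ and $\gamma_2=a_1a_2+a_2a_3-a_1a_3$. Since $\gamma_1+\gamma_2>0$, the determinant $a_1\gamma_1M_1^2+a_2\gamma_2M_2^2$ is nonzero on an open dense set. Over that set, $\mathcal D$ contains $T_{e_1}$ and $T_{e_2}$. This completes the proof. \qed

\end{document}
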